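\documentclass[11pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\dfn}{\triangleq}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Var}{\mathrm{Var}}

\begin{document}
\title{Optimal Reductions from Multiclass to Binary Classification Under Log-Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ben-Yishai and Ordentlich bounded the log-loss regret of the one vs.~all (OVA) classifier by the sum of its binary regrets, and gave an exact formula for hierarchical classifiers. We treat all weighted ternary output codes. One decoder attains the best possible constant for every code, and removes from the bound the part of the binary regret caused by inconsistent predictions. This strengthens the OVA bound itself. The best constant is finite if and only if a combinatorial parameter, the isolation index, is positive. It equals the reciprocal of this index for a family containing OVA, all trees and all symmetric codes.

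We then optimize over codes. The least possible ratio of the multiclass regret to the average binary regret is the value of an explicit linear program, and trees do not attain it in general, even when averaged. For $K$ classes the ratio is $\log_2K$, plus an explicit periodic term of height about $3.15\cdot10^{-6}$, plus $O(1/\log K)$.
\end{abstract}

\section{Introduction}
A classifier for $K$ classes is often assembled from binary classifiers, each trained to tell two disjoint sets of classes apart. The list of these pairs of sets is called an output code \cite{DB,ASS}. One vs.~all (OVA), all-pairs and hierarchical classification are examples. When the output is a probability assignment scored by the logarithmic loss (log-loss), one would like small binary regrets to guarantee a proportionally small multiclass regret.

Ben-Yishai and Ordentlich \cite{BO} established this for two codes. For OVA with normalized outputs, the multiclass regret is at most the sum of the $K$ binary regrets \cite[Theorem~1]{BO}. For a tree, it equals a weighted sum of the node regrets \cite[Theorem~2]{BO}. These are the closest earlier results that we know. Other analyses measure the multiclass error differently: by decision losses such as the zero-one loss \cite{ASS,RBAW,Kumoi}, by squared error \cite{LB,CPT}, or by $L_1$ error \cite{Wydmuch,TZ}. Such guarantees do not bound the log-loss regret, which is sensitive to relative errors in small probabilities.

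This paper determines which codes admit a bound of the kind proved in \cite{BO}, how they should be decoded, and how good the best code is. We first give a decoder that attains the smallest possible constant for every code, and subtracts the largest possible correction term (Theorem~\ref{thm:decoder}). For OVA, with true probabilities $p_i$ and binary estimates $q_i$, its output $Q^*$ satisfies
\begin{equation}\label{eq:intro}
D(P\|Q^*)\le\sum_{i}d(p_i\|q_i)-\sum_i d(Q^*(i)\|q_i).
\end{equation}
The bound of \cite{BO} is the first sum alone.

We then relate the best constant $C$ of a code to a counting parameter $\kappa$, the isolation index. The constant is finite exactly when $\kappa>0$ (Theorem~\ref{thm:general}). For a family that we call regular codes, $C=1/\kappa$ (Theorem~\ref{thm:regular}). Both codes of \cite{BO} are regular with $\kappa=1$.

Finally, we compare codes by their regret ratio, the worst-case ratio of the multiclass regret to the average binary regret, as in \cite{LB,CPT}. The results of \cite{BO} give $K$ for OVA and $\lceil\log_2K\rceil$ for a balanced tree. Averaging trees gives the mean length of a Huffman code for $K$ equiprobable symbols, which exceeds $\log_2K$ by up to about $0.086$. We find the optimal ratio for every $K$ as the value of a linear program (Theorem~\ref{thm:lp}). It is below the Huffman length already for $K=5$. Its excess over $\log_2K$ is asymptotically periodic in $\log_2 K$, with limit superior about $3.15\cdot10^{-6}$ (Theorem~\ref{thm:ratio}).

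Several ingredients are borrowed. Decoding by minimizing binary divergences is due to Hastie and Tibshirani \cite{HT}, and was extended to general codes in \cite{Zadrozny,HWL}. Our objective reverses the arguments of their divergences and uses weights that depend on the candidate distribution. This makes it a regularized prediction map in the sense of \cite{BMN}, and the correction term is analogous to Csisz\'ar's Pythagorean inequality \cite{Csiszar}. The passage between divergence inequalities, concavity and quadratic forms follows the theory of less noisy channels \cite{vanDijk,MP}. Theorem~\ref{thm:regular} uses the Lorentzian polynomials of Br\"and\'en and Huh \cite{BH}. The periodic function in Theorem~\ref{thm:ratio} is classical in the analysis of digital trees \cite{FGD}.

Section~\ref{sec:form} sets up the problem and Section~\ref{sec:dec} analyzes the decoder. Sections~\ref{sec:iso} and~\ref{sec:reg} treat general and regular codes. Section~\ref{sec:ratio} optimizes the code, Section~\ref{sec:ex} works out an example, and Section~\ref{sec:conc} concludes.

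\section{Problem Formulation}\label{sec:form}
Let $\Y=\{0,\ldots,K-1\}$ with $K\ge3$. We work first without an observation $X$, and restore it in Corollary~\ref{cor:cond}. For a distribution $P$ on $\Y$ write $p_i=P(i)$, and write $P>0$ if all the $p_i$ are positive. The log-loss regret of an assignment $Q$ is the Kullback-Leibler divergence $R(P,Q)\dfn D(P\|Q)$. The binary regret is
\[
r(p,q)\dfn d(p\|q)=p\log\frac pq+(1-p)\log\frac{1-p}{1-q}.
\]
Logarithms are natural unless a base is shown, $H$ denotes entropy, and $0\cdot\infty=0$.

\begin{definition}[Code]
A column is a pair $(A,B)$ of disjoint nonempty subsets of $\Y$, called its sides. A code $w$ is a finite list of columns $(A_j,B_j)$ with weights $w_j\ge0$, not all zero. We set $S_j\dfn A_j\cup B_j$.
\end{definition}

Codes are added by concatenation and scaled through their weights. The OVA code has the columns $(\{i\},\Y\setminus\{i\})$. The all-pairs code has the columns $(\{i\},\{k\})$, $i<k$. The code of a binary tree with leaf set $\Y$ has one column per internal node, whose sides are the leaf sets of its two subtrees. All three have unit weights.

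The $j$th binary classifier is trained on the samples with labels in $S_j$. It returns an estimate $q_j\in[0,1]$ of $P(A_j\mid S_j)$. The total binary regret of $q=(q_j)$ is
\begin{equation}\label{eq:Rw}
R_w(P,q)\dfn\sum_jw_jP(S_j)\,r\big(P(A_j\mid S_j),q_j\big),
\end{equation}
where terms with $P(S_j)=0$ vanish. A decoder is any map from $q$ to a distribution $Q(q)$ on $\Y$.

\begin{definition}[Regret constant]
The regret constant $C(w)$ is the infimum of the numbers $C>0$ for which some decoder satisfies
\begin{equation}\label{eq:transfer}
R(P,Q(q))\le C\,R_w(P,q)\qquad\text{for all }P\text{ and }q.
\end{equation}
If there is no such number, $C(w)=\infty$.
\end{definition}

In this notation, \cite{BO} gives $C(w)\le1$ for OVA and for trees.

\section{Minimum Regret Decoding}\label{sec:dec}
Let $\phi(a,b)\dfn(a+b)\log(a+b)-a\log a-b\log b$, a continuous concave function on $[0,\infty)^2$, and define
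\[
H_w(P)\dfn\sum_jw_j\,\phi\big(P(A_j),P(B_j)\big).
\]
Expanding \eqref{eq:Rw} gives
\begin{equation}\label{eq:linear}
R_w(P,q)=\sum_ip_i\ell_i(q)-H_w(P),\qquad
\ell_i(q)\dfn\sum_{j:\,i\in A_j}w_j\log\frac1{q_j}+\sum_{j:\,i\in B_j}w_j\log\frac1{1-q_j}.
\end{equation}
Thus $R_w(\cdot,q)$ is convex and continuous on the face of the simplex spanned by the classes with $\ell_i(q)<\infty$, and is infinite elsewhere. In particular it attains its minimum.

\begin{definition}[Minimum regret decoder]
The inconsistency of $q$ is $\Delta_w(q)\dfn\min_QR_w(Q,q)$. The minimum regret decoder outputs a minimizer $Q^*=Q^*(q)$.
\end{definition}

For $P>0$ and $f:\Y\to\mathbb R$, let $f_A$ be the conditional mean of $f$ on $A$ under $P$, and put
\[
e_j(P,f)\dfn\frac{P(A_j)P(B_j)}{P(S_j)}\,(f_{A_j}-f_{B_j})^2,\qquad
\En_w(P,f)\dfn\sum_jw_je_j(P,f).
\]

\begin{theorem}[Optimal decoder]\label{thm:decoder}
For every code,
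\begin{equation}\label{eq:var}
C(w)=\inf\{C>0:\ CH_w-H\text{ is concave}\}=\sup_{P>0,\ f\text{ nonconstant}}\frac{\Var_P(f)}{\En_w(P,f)}.
\end{equation}
If $C(w)<\infty$, then for all $P$ and $q$ with $R_w(P,q)<\infty$,
\begin{equation}\label{eq:main}
R(P,Q^*)\le C(w)\big[R_w(P,q)-\Delta_w(q)\big].
\end{equation}
\end{theorem}
\begin{proof}
Fix $C>0$ and let $G\dfn CH_w-H$, a continuous function on the simplex.

Suppose that some decoder satisfies \eqref{eq:transfer}. Take $P_0>0$ and $q_j=P_0(A_j\mid S_j)$. Since $R_w(P_0,q)=0$, the decoder must output $P_0$. By \eqref{eq:linear}, inequality \eqref{eq:transfer} now reads
\[
G(P)\le\sum_ip_i\big(C\ell_i(q)+\log P_0(i)\big)\qquad\text{for all }P,
\]
with equality at $P_0$. So $G$ has a supporting affine majorant at every interior point, and is therefore concave.

Conversely, suppose that $G$ is concave and $R_w(P,q)<\infty$. By \eqref{eq:linear}, the function $CR_w(\cdot,q)+H$ is finite and convex along $P_t=(1-t)Q^*+tP$. For $0<t<1$ this gives
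\[
C\Delta_w(q)\le CR_w(P_t,q)\le(1-t)C\Delta_w(q)+tCR_w(P,q)-\big[H(P_t)-(1-t)H(Q^*)-tH(P)\big].
\]
The bracket equals $(1-t)D(Q^*\|P_t)+tD(P\|P_t)$. Dropping its first term and dividing by $t$, we get
\[
D(P\|P_t)\le C\big[R_w(P,q)-\Delta_w(q)\big].
\]
As $t\to0$, the left side tends to $D(P\|Q^*)$. This proves \eqref{eq:main} with the constant $C$, and hence the first equality in \eqref{eq:var}.

Finally, every tangent direction at $P>0$ has the form $(p_if(i))_i$ with $\E_Pf=0$. The second derivative of $-H$ in this direction is $\Var_P(f)$. The second derivative of $-\phi$ in a direction $(\dot a,\dot b)$ is
\[
\frac{\dot a^2}a+\frac{\dot b^2}b-\frac{(\dot a+\dot b)^2}{a+b}=\frac{ab}{a+b}\Big(\frac{\dot a}a-\frac{\dot b}b\Big)^2,
\]
so that of $-H_w$ is $\En_w(P,f)$. Neither form changes when a constant is added to $f$. Hence $G$ is concave if and only if $\Var_P(f)\le C\En_w(P,f)$ for all $P>0$ and all $f$. This proves the second equality, and shows that the infimum is attained when finite.
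\end{proof}

No decoder allows a larger function of $q$ in place of $\Delta_w(q)$, since the right side of \eqref{eq:main} would be negative at $P=Q^*$. The same choice of $P$ shows that only the output $Q^*$ satisfies \eqref{eq:main}. By \eqref{eq:var}, $C(w)$ cannot grow when weights are increased, and is unchanged when repeated columns are merged or the sides of a column are exchanged.

Now let $(X,Y)\sim P_{XY}$. The classifiers output $q(x)$, and we decode $Q^*_{Y\mid X=x}=Q^*(q(x))$. The regret of the $j$th classifier on its own training distribution is
\[
r_j\dfn\E\big[r\big(P_{Y\mid X}(A_j\mid S_j),q_j(X)\big)\,\big|\,Y\in S_j\big].
\]

\begin{corollary}[Conditional regret]\label{cor:cond}
If $C(w)$ and the sum below are finite, then
\[
\E\,R(P_{Y\mid X},Q^*_{Y\mid X})\le C(w)\Big[\sum_jw_j\Pr(Y\in S_j)\,r_j-\E\,\Delta_w(q(X))\Big].
\]
\end{corollary}
\begin{proof}
Apply \eqref{eq:main} at each $x$ and average, using $\E[P_{Y\mid X}(S)g(X)]=\Pr(Y\in S)\,\E[g(X)\mid Y\in S]$ for $g\ge0$.
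\end{proof}

The subtracted term involves only $X$, so it can be estimated from unlabeled data.

\section{The Isolation Index}\label{sec:iso}
Formula \eqref{eq:var} ranges over all distributions. We now compare it with a quantity that is read directly from the code.

\begin{definition}[Isolation index]
Let $U\subset\Y$ be nonempty and let $y\notin U$. A column isolates $y$ from $U$ if one of its sides contains $y$ and misses $U$, while the other side meets $U$. Let $\gamma_w(y,U)$ be the total weight of such columns. The isolation index is $\kappa(w)\dfn\min_{y,U}\gamma_w(y,U)$.
\end{definition}

If $U$ were restricted to singletons, $\kappa(w)$ would be the least weight of columns separating two classes, that is, the minimum distance of the code. Under log-loss the larger sets matter too.

\begin{theorem}[Regret of general codes]\label{thm:general}
For every code,
\[
\frac1{\kappa(w)}\le C(w)\le\frac{(2K)^{4K}}{\kappa(w)}.
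\]
In particular, a bound of the form \eqref{eq:transfer} exists if and only if $\kappa(w)>0$.
\end{theorem}
\begin{proof}
For the lower bound, fix $y$ and $U$. Give mass $\epsilon$ to $y$ and mass $\epsilon^2$ to every other class outside $U$, and spread the rest evenly on $U$. Let $f$ be the indicator of $y$, so that $\Var_P(f)=\epsilon(1-\epsilon)$. If $y\notin S_j$ then $e_j=0$. Otherwise, say $y\in A_j$, and
\[
\frac{e_j(P,f)}{\epsilon}=\frac{\epsilon}{P(A_j)}\cdot\frac{P(B_j)}{P(S_j)}.
\]
As $\epsilon\to0$, this tends to one if the column isolates $y$ from $U$, and to zero otherwise. Thus $\En_w(P,f)/\Var_P(f)\to\gamma_w(y,U)$, and \eqref{eq:var} gives the lower bound.

For the upper bound, fix $P>0$ and a nonconstant $f$ with $\E_Pf=0$. We shall find $y$ and $U$ such that every column isolating $y$ from $U$ has a large $e_j$. Rescale $f$, changing its sign if needed, so that it equals $2$ at a class maximizing $p_if(i)^2$. Let $\sigma$ be the probability of that class. Then
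\begin{equation}\label{eq:heavy}
\Var_P(f)\le4K\sigma,\qquad\text{and}\qquad f(i)\le\tfrac12\ \text{ whenever }\ p_i\ge16\sigma.
\end{equation}

The function $M(\theta)\dfn\max_ip_i(f(i)-\theta)$ is continuous and strictly decreasing, with $M(1)\ge\sigma$ and $M(\max f)=0$. Choose $1\le\theta_0<\cdots<\theta_{K-1}<\max f$ with $M(\theta_k)=\sigma(2K^2)^{-k}$. Call a class $i$ bad at $k$ if
\[
\frac1{2K}\le\frac{p_i(\theta_k-f(i))}{M(\theta_k)}<K.
\]
Once this ratio is positive, it grows by a factor of at least $2K^2$ at each step. So each class is bad for at most one $k$, and a class maximizing $f$ is never bad. Hence there is a $k$ at which no class is bad.

For this $k$ write $M=M(\theta_k)$, $v_i=p_i(f(i)-\theta_k)$ and $v(A)=\sum_{i\in A}v_i$. Choose $y$ with $v_y=M$, and let $U=\{i:v_i\le-KM\}$. Every class outside $U$ has $v_i>-M/(2K)$. By \eqref{eq:heavy} it also has $p_i<16\sigma$, since otherwise $v_i\le-8\sigma$. Therefore every set $A$ that contains $y$ and misses $U$ satisfies
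\[
v(A)\ge M/2,\qquad P(A)\le16K\sigma.
\]
As $v(\Y)=-\theta_k<0$, the set $U$ is nonempty. Every set $B$ meeting $U$ has $v(B)\le-KM+(K-1)M=-M$. So a column with such sides $A$ and $B$ satisfies
\[
e_j(P,f)=\frac{P(A)P(B)}{P(A)+P(B)}\Big(\frac{v(A)}{P(A)}-\frac{v(B)}{P(B)}\Big)^2
\ge\frac{M^2}4\Big(\frac1{P(A)}+\frac1{P(B)}\Big)\ge\frac{M^2}{64K\sigma}.
\]
These columns have total weight at least $\kappa(w)$. Since $K\ge3$, we conclude that
\[
\frac{\Var_P(f)}{\En_w(P,f)}\le\frac{256K^2(2K^2)^{2K-2}}{\kappa(w)}\le\frac{(2K)^{4K}}{\kappa(w)}.\qedhere
\]
\end{proof}

\subsection{The Factor $K^{\Theta(K)}$ is Necessary}\label{sec:bad}
Let $m\ge2$ be even, $T=m^m$ and $K=12m+8$, and let $P$ be uniform. Let $f$ take the values $0,1,m,\ldots,m^{m-1},T$ and their mirror images under $x\mapsto2T-x$. Each of the values $0$ and $2T$ is taken by $2m+2$ classes, and each other value by four classes. Let $w$ consist of all columns with $|f_A-f_B|\le1$, with unit weights. Then $\En_w(P,f)\le3^K$ and $\Var_P(f)\ge T^2/3$.

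We claim that $\kappa(w)\ge1$. Attach to each value a list of $m$ values whose mean is within $1$ of it:
\[
0:\ (1,0,\ldots,0),\qquad m^i:\ (m^{i+1},0,\ldots,0)\quad(0\le i<m),\qquad T:\ (0,2T,\ldots,0,2T).
\]
The remaining values get the mirrored lists. Draw an arc from class $z$ to class $z'$ if $f(z')$ occurs in the list of $f(z)$. This digraph is strongly connected, so given $y$ and $U$ there is an arc from some $z\notin U$ to some $z'\in U$. Put $A=\{y,z\}$, which may be a singleton. The multiplicities let us choose $B\ni z'$, disjoint from $A$, whose values are the concatenated lists of the members of $A$. The column $(A,B)$ belongs to $w$ and isolates $y$ from $U$. Hence
\[
\kappa(w)C(w)\ge m^{2m}/3^{K+1}=K^{(1/6-o(1))K}.
\]

\section{Regular Codes}\label{sec:reg}
For the codes of main interest the gap in Theorem~\ref{thm:general} disappears. Let $N_w(U)$ be the total weight of the columns both of whose sides meet $U$. Then $N_w(U)=0$ for $|U|\le1$, and
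\[
\gamma_w(y,U)=N_w(U\cup\{y\})-N_w(U).
\]

\begin{definition}[Regular code]
A code is regular if $N_w(U)$ depends only on $|U|$. In that case, $\gamma_u(w)$ denotes the common value of $\gamma_w(y,U)$ for $|U|=u$, where $1\le u\le K-1$.
\end{definition}

Every symmetric code, meaning one invariant under all permutations of the classes, is regular. OVA has $(\gamma_1,\ldots,\gamma_{K-1})=(2,1,\ldots,1)$, and all-pairs has $\gamma_u=u$. Every tree is regular with $\gamma_u=1$, because the paths from the root to $u$ leaves branch at exactly $u-1$ nodes.

We shall write $H_w$ as a combination of $K-1$ fixed concave functions with coefficients $\gamma_u(w)$. For $x\in(0,\infty)^K$, let $U_x$ be a random set containing each class $i$ independently with probability $1-e^{-x_i}$. For $2\le k\le K$ define
\[
\Phi_k(x)\dfn\Pr(|U_x|\ge k),\qquad\Psi_k(x)\dfn\int_0^\infty\Phi_k(tx)\,\frac{dt}{t^2}.
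\]
The integral converges since $\Phi_k(tx)=O(t^2)$ as $t\to0$.

We need one result from \cite{BH}. A nonempty set $J$ of nonnegative integer vectors with a common sum is M-convex if, whenever $\alpha,\beta\in J$ and $\alpha_i>\beta_i$, there is an index $l$ with $\alpha_l<\beta_l$ and $\alpha-\mathbf e_i+\mathbf e_l\in J$. Here $\mathbf e_i$ is a unit vector. By \cite[Theorems~3.10 and~2.30]{BH}, if $J$ is M-convex then $\sum_{\alpha\in J}x^\alpha/\alpha!$ is log-concave on the positive orthant.

\begin{lemma}\label{lem:concave}
Each $\Psi_k$ is concave on $(0,\infty)^K$.
\end{lemma}
\begin{proof}
We first deduce from the quoted result that $\Phi_k$ is log-concave. Let $s(\alpha)$ be the number of classes $i\in\Y$ with $\alpha_i>0$. For $n\ge k$, let $J_n$ consist of the nonnegative integer vectors, indexed by $\Y$ and one extra coordinate, that have sum $n$ and $s(\alpha)\ge k$.

To see that $J_n$ is M-convex, take $\alpha,\beta\in J_n$ with $\alpha_i>\beta_i$. If $s(\alpha-\mathbf e_i)\ge k$, any $l$ with $\alpha_l<\beta_l$ will do. Otherwise $i\in\Y$, $\alpha_i=1$, $\beta_i=0$ and $s(\alpha)=k$. Since $s(\beta)\ge k$, some $l\in\Y$ has $\alpha_l=0<\beta_l$, and this $l$ will do.

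Evaluate the polynomial of $J_n$ at $(x/n,1)$ and multiply by $n!$. This shows that
\[
\sum_{\alpha\in\mathbb Z_{\ge0}^K:\ |\alpha|\le n,\ s(\alpha)\ge k}\ \frac{n!}{(n-|\alpha|)!\,n^{|\alpha|}}\cdot\frac{x^\alpha}{\alpha!}
\]
is log-concave, where $|\alpha|=\sum_i\alpha_i$. By dominated convergence it tends to $\sum_{s(\alpha)\ge k}x^\alpha/\alpha!$. The limit equals $e^{\sum_ix_i}\Phi_k(x)$, because $U_x$ is distributed as the support of a vector of independent Poisson variables with means $x_i$. Hence $\Phi_k$ is log-concave.

The function $a\mapsto\Phi_k(x/a)$ decreases continuously from one to zero on $(0,\infty)$. For $0<c<1$ let $h_c(x)$ be the largest $a$ with $\Phi_k(x/a)\ge c$. Then $h_c$ is homogeneous of degree one. It is also superadditive, because $(x+x')/(a+a')$ is a convex combination of $x/a$ and $x'/a'$, and the set $\{\Phi_k\ge c\}$ is convex. Thus $h_c$ is concave, and so is
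\[
\Psi_k(x)=\int_0^\infty\Phi_k(x/a)\,da=\int_0^1h_c(x)\,dc.\qedhere
\]
\end{proof}

\begin{theorem}[Regret of regular codes]\label{thm:regular}
Every regular code has $C(w)=1/\kappa(w)$. Thus, if $\kappa(w)>0$ and $R_w(P,q)<\infty$, then
\[
R(P,Q^*)\le\frac{R_w(P,q)-\Delta_w(q)}{\kappa(w)},
\]
and no decoder achieves a smaller constant, even without the term $\Delta_w(q)$.
\end{theorem}
\begin{proof}
For $a,b\ge0$, writing $1/(x+z)=\int_0^\infty e^{-t(x+z)}dt$ gives
\[
\phi(a,b)=\int_0^a\!\!\int_0^b\frac{dz\,dx}{x+z}=\int_0^\infty(1-e^{-ta})(1-e^{-tb})\,\frac{dt}{t^2}.
\]
Let $P>0$. For $a=P(A_j)$ and $b=P(B_j)$, the product in the last integral is the probability that $U_{tP}$ meets both $A_j$ and $B_j$. By regularity, $N_w(U)=\sum_{u=1}^{K-1}\gamma_u(w)\mathbf 1\{|U|\ge u+1\}$. Therefore
\begin{equation}\label{eq:basis}
H_w(P)=\int_0^\infty\E\,N_w(U_{tP})\,\frac{dt}{t^2}=\sum_{u=1}^{K-1}\gamma_u(w)\,\Psi_{u+1}(P).
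\end{equation}
For a tree, the sum defining $H_w$ telescopes to $H$. So \eqref{eq:basis} also yields $H=\sum_u\Psi_{u+1}$, and
\[
H_w-\kappa(w)H=\sum_{u=1}^{K-1}\big(\gamma_u(w)-\kappa(w)\big)\Psi_{u+1}.
\]
All the coefficients are nonnegative. By Lemma~\ref{lem:concave} and continuity, the left side is concave on the simplex. Theorem~\ref{thm:decoder} gives $C(w)\le1/\kappa(w)$, and Theorem~\ref{thm:general} gives the reverse inequality.
\end{proof}

In particular, the all-pairs code has $C(w)=1$. For a tree, $\Delta_w(q)=0$ and $Q^*$ is the usual product of the estimates along each path.

\subsection{One vs.~all (OVA)}
\begin{corollary}[Improved OVA regret]\label{cor:ova}
Let $q_0,\ldots,q_{K-1}\in(0,1)$, and set
\[
Q^*(i)=\frac{\lambda q_i}{\lambda q_i+1-q_i},
\]
where $\lambda>0$ is the unique number for which these values sum to one. Then \eqref{eq:intro} holds for every $P$. The subtracted sum is at least $K\,d\big(\frac1K\,\big\|\,\frac1K\sum_iq_i\big)$, and so is positive whenever $\sum_iq_i\ne1$.
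\end{corollary}
\begin{proof}
The differences $\log\frac{Q^*(i)}{1-Q^*(i)}-\log\frac{q_i}{1-q_i}$ all equal $\log\lambda$. This is the stationarity condition for minimizing the convex function $\sum_id(Q(i)\|q_i)$ on the simplex. Now apply Theorem~\ref{thm:regular} with $\kappa=1$. The last claim follows from the joint convexity of $d$.
\end{proof}

The quantity $K\,d(\frac1K\|\frac1K\sum_iq_i)$ is the slack term $F_2$ in the proof of \cite[Theorem~1]{BO}, so \eqref{eq:intro} is at least as strong as that bound even if $F_2$ is retained. For an example, let $P>0$ and suppose that all the binary log-odds are off by the same nonzero constant. Then $Q^*=P$ and the right side of \eqref{eq:intro} is zero, while the sum of the binary regrets can be arbitrarily large.

\begin{corollary}[Codes that use all classes]
Suppose that $S_j=\Y$ for all $j$, and let $\omega_y$ be the total weight of the columns having $\{y\}$ as a side. Then $C(w)=1/\min_y\omega_y$.
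\end{corollary}
\begin{proof}
Since $\gamma_w(y,\Y\setminus\{y\})=\omega_y$, Theorem~\ref{thm:general} gives the lower bound. The upper bound holds because $w$ contains the OVA code scaled by $\min_y\omega_y$.
\end{proof}

So a binary error-correcting output code, whatever its distance, admits no bound of the form \eqref{eq:transfer} unless it contains all the OVA columns.

\section{The Optimal Code}\label{sec:ratio}
Scaling up the weights lowers $C(w)$, so codes must be compared after a normalization. Following \cite{LB,CPT}, we use the average regret per binary training example,
\[
\bar r\dfn\frac{\sum_jw_j\Pr(Y\in S_j)\,r_j}{\sum_jw_j\Pr(Y\in S_j)}.
\]

\begin{definition}[Regret ratio]
The load of a code is $\tau(w)\dfn\max_y\sum_{j:\,y\in S_j}w_j$. Its regret ratio is $\rho(w)\dfn\tau(w)C(w)$. We let $\rho_K$ be the infimum of $\rho(w)$ over all codes on $K$ classes.
\end{definition}

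By Corollary~\ref{cor:cond}, the multiclass regret is at most $\rho(w)\bar r$ for every $P_{XY}$ and all binary classifiers. No decoder guarantees a smaller factor. Indeed, let $X$ take two values. The first has probability $\epsilon$ and carries an arbitrary pair $(P,q)$. At the second, $Y$ is a fixed class of maximal load and the classifiers are exact. The multiclass regret is then at least $\epsilon R(P,Q(q))$, while $\bar r\le\epsilon R_w(P,q)/((1-\epsilon)\tau(w))$. Letting $\epsilon\to0$, a guaranteed factor $\rho$ yields \eqref{eq:transfer} with $C=\rho/\tau(w)$.

Write $K=\beta2^L$, with $L$ an integer and $1\le\beta<2$. By Theorem~\ref{thm:regular}, OVA has ratio $K$, and the ratio of a tree is its depth. A convex combination of trees is regular with $\kappa=1$. Its load is at least the average of the mean leaf depths of these trees. So the best ratio among such combinations is the Huffman length
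\begin{equation}\label{eq:huff}
L+2-2/\beta,
\end{equation}
attained by averaging a Huffman tree over all relabelings.

To describe the optimum, let $E_{a,b}$ be the code that gives equal weights to all columns with $|A|=a$ and $|B|=b$, scaled to have unit load. A uniformly random $a$-set containing $y$ misses a given $u$-set $U\not\ni y$ with probability
\[
\pi_u(a)\dfn\frac{\binom{K-1-u}{a-1}}{\binom{K-1}{a-1}}=\prod_{i=1}^{a-1}\Big(1-\frac u{K-i}\Big)_+ .
\]
The weights of the columns of $E_{a,b}$ that contain $y$ form a probability distribution. Such a column isolates $y$ from $U$ exactly when the side of $y$ misses $U$ and the union of the two sides does not. Hence $\gamma_u(E_{a,b})$ equals
\[
g_u(a,b)\dfn\frac{a\pi_u(a)+b\pi_u(b)}{a+b}-\pi_u(a+b).
\]

\begin{theorem}[Optimal regret ratio]\label{thm:lp}
For every $K\ge3$,
\begin{equation}\label{eq:lp}
\rho_K=\min\Big\{\sum_{a,b}\lambda_{a,b}\ :\ \lambda_{a,b}\ge0,\quad\sum_{a,b}\lambda_{a,b}\,g_u(a,b)\ge1\ \text{ for }u=1,\ldots,K-1\Big\},
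\end{equation}
where $1\le a\le b$ and $a+b\le K$. For a minimizer $\lambda$, the code $\sum\lambda_{a,b}E_{a,b}$ attains $\rho_K$.
\end{theorem}
\begin{proof}
Let $\bar w$ be the average of a code $w$ over all permutations of the classes. The load is convex in the weights, the isolation index is concave, and both are permutation invariant. Theorems~\ref{thm:general} and~\ref{thm:regular} therefore give
\[
\rho(w)\ge\frac{\tau(w)}{\kappa(w)}\ge\frac{\tau(\bar w)}{\kappa(\bar w)}=\rho(\bar w).
\]
Up to merging columns and exchanging sides, the symmetric codes are the sums $\sum\lambda_{a,b}E_{a,b}$. Such a sum has load $\sum\lambda_{a,b}$ and isolation index $\min_u\sum\lambda_{a,b}g_u(a,b)$. Normalizing the index gives \eqref{eq:lp}.
\end{proof}

\subsection{Many Classes}
For real $x>0$ and $k\ge1$, define
\[
\psi(x)\dfn\sum_{n\in\mathbb Z}\big(e^{-2^n}-e^{-x2^n}\big),\qquad
\Lambda(k)\dfn\max_{s>0}\,\big[\psi(sk)-\psi(s)\big].
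\]
Telescoping gives $\psi(2x)=\psi(x)+1$. So the maximum may be taken over $s\in[1,2]$, and $\Lambda(K)=L+\Lambda(\beta)$.

\begin{lemma}\label{lem:psi}
The function $x\psi(x)$ is convex. The difference $\Lambda(K)-\log_2K$ is zero if $K$ is a power of two, and is positive otherwise. It lies within $10^{-11}$ of $\xi\,|\sin(\pi\log_2K)|$, where
\[
\xi\dfn\frac2\pi\,\Big|\Gamma\Big(1+\frac{2\pi\mathrm i}{\log2}\Big)\Big|=3.146\ldots\cdot10^{-6}.
\]
\end{lemma}
\begin{proof}
We use the standard Fourier expansion of such sums \cite{FGD}. The function $\delta(t)\dfn\psi(2^t)-t$ is smooth with period one, and
\[
1+\delta'(t)=\log2\sum_{n\in\mathbb Z}2^{n+t}e^{-2^{n+t}}.
\]
Unfolding the sum and substituting $x=2^t$, its $m$th Fourier coefficient is $c_m=\Gamma(1-2\pi\mathrm im/\log2)$. For $m\ge1$ we have $|c_{\pm m}|^2=z_m/\sinh z_m$, with $z_m=2\pi^2m/\log2$. Thus $|c_1|=4.942\ldots\cdot10^{-6}$ and $\sum_{m\ge2}m|c_m|<10^{-11}$. It follows that $|\delta'|<10^{-5}$ and $|\delta''|<10^{-4}$. With $t=\log_2x$,
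\[
(x\psi(x))''=\frac{1+\delta'(t)+\delta''(t)/\log2}{x\log2}>0.
\]
Next, $\Lambda(K)-\log_2K$ is the maximum of $t\mapsto\delta(t+\log_2K)-\delta(t)$. This function has mean zero, and its $m$th harmonic has amplitude $\frac{2|c_m|}{\pi m}|\sin(\pi m\log_2K)|$. The remaining claims follow.
\end{proof}

\begin{theorem}[Asymptotics of the optimal ratio]\label{thm:ratio}
For every $K\ge3$ we have $\rho_K\ge\Lambda(K)$. As $K\to\infty$,
\[
\rho_K\le\Lambda(K)+\frac{2+o(1)}{\log_2K}.
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} Let $\lambda$ be feasible in \eqref{eq:lp}. Fix $y$ and $t>0$, and put each other class in $U$ independently with probability $1-e^{-t}$. Then $\E\,\pi_{|U|}(a)=e^{-(a-1)t}$, and $U$ is nonempty with probability $1-e^{-(K-1)t}$. Average the constraints over $u=|U|$, noting that $g_0=0$, and multiply by $e^{-t}$:
\[
\sum_{a,b}\lambda_{a,b}\Big[\frac{ae^{-at}+be^{-bt}}{a+b}-e^{-(a+b)t}\Big]\ge e^{-t}-e^{-Kt}.
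\]
Summing over $t=s2^n$, $n\in\mathbb Z$, gives
\[
\sum_{a,b}\lambda_{a,b}\Big[\psi(s(a+b))-\frac{a\psi(sa)+b\psi(sb)}{a+b}\Big]\ge\psi(sK)-\psi(s).
\]
By the convexity of $x\psi(x)$, each bracket is at most $\psi(s(a+b))-\psi(s(a+b)/2)=1$. Maximizing over $s$ yields $\sum\lambda_{a,b}\ge\Lambda(K)$.

\emph{Upper bound.} Balanced splitting from the root produces sets of size about $\beta2^m$, whereas balanced splitting down to single classes needs sets of size $2^m$. We switch from the first sequence to the second at a random level, and then repair the loss in the isolation index.

Let $m_0=\lceil2\log_2L\rceil$, $m_1=L-m_0$ and $M=m_1-m_0$. Take $K$ large enough that $M\ge1$. Sums over $m$ run over $m_0\le m<m_1$. For $0\le i<L$, the code $F_i\dfn E_{2^i,2^i}$ has unit load and
\begin{equation}\label{eq:level}
\gamma_u(F_i)=\pi_u(2^i)-\pi_u(2^{i+1}).
\end{equation}

Starting from $\Y$, split every set as evenly as possible for $L-m$ rounds. The final sets have size at most $b_m\dfn\lceil\beta2^m\rceil\le2^{m+1}$. If the final set containing $y$ misses $U$, then one of the splits isolates $y$ from $U$. Give the splits unit weights, average over all relabelings, and add $F_0+\cdots+F_{m-1}$. The result is a symmetric code $W_m$ of load $L$, with
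\begin{equation}\label{eq:Wm}
\gamma_u(W_m)\ge1-\big[\pi_u(2^m)-\pi_u(b_m)\big].
\end{equation}

Fix $u$. We bound the total deficit $Z\dfn\sum_m[\pi_u(2^m)-\pi_u(b_m)]$ in two ways. Since $\pi_u$ is nonincreasing,
\begin{equation}\label{eq:Z1}
Z\le I\dfn\pi_u(2^{m_0})-\pi_u(2^{m_1})=\sum_m\gamma_u(F_m).
\end{equation}
For the second bound put $s=u/K$. We claim that for integers $1\le a\le K/2$,
\begin{equation}\label{eq:hyper}
e^{-sa}-\frac1a-\frac aK\le\pi_u(a)\le e^{-sa}+\frac1a.
\end{equation}
The right inequality follows from $\pi_u(a)\le e^{-s(a-1)}$ and from $x^{a-1}(1-x)\le1/a$ on $[0,1]$. For the left one, let $z=u/(K-a)$. If $z\le1$, then $1-z\ge e^{-z}(1-z^2)$ gives $\pi_u(a)\ge(1-z)^a\ge e^{-az}(1-az^2)$. If $z>1$, the last expression is negative. In both cases $\pi_u(a)\ge e^{-az}-1/a$, because $x^2e^{-x}\le1$ for $x\ge0$. Finally,
\[
e^{-as}-e^{-az}\le e^{-as}\,a(z-s)=as\,e^{-as}\frac a{K-a}\le\frac aK,
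\]
which proves \eqref{eq:hyper}.

Apply \eqref{eq:hyper} at $2^m$ and at $b_m\le 2^{m_1}\le K/2$. Since also $e^{-s\beta2^m}-e^{-sb_m}\le se^{-s\beta2^m}\le2^{-m}$, we obtain
\[
\pi_u(2^m)-\pi_u(b_m)\le e^{-s2^m}-e^{-s\beta2^m}+3\cdot2^{-m}+2^{m+1}/K.
\]
The terms $e^{-s2^n}-e^{-s\beta2^n}$ are nonnegative, and their sum over $n\in\mathbb Z$ is at most $\Lambda(\beta)$. Therefore
\begin{equation}\label{eq:Z2}
Z\le\eta\dfn\Lambda(\beta)+8\cdot2^{-m_0}.
\end{equation}

We now combine \eqref{eq:Z1} and \eqref{eq:Z2}. As $0\le I\le1$,
\[
Z=IZ+(1-I)Z\le\eta I+I(1-I).
\]
Write $I=x_0-x_1$, where $x_i=\pi_u(2^{m_i})$. Then
\[
I(1-I)=I(1-x_0)+Ix_1\le x_0(1-x_0)+x_1(1-x_1).
\]
The factors defining $\pi_u$ lie in $[0,1]$ and are nonincreasing, so $\pi_u(2a)\le\pi_u(a)^2$. By \eqref{eq:level}, this gives $x_i(1-x_i)\le\gamma_u(F_{m_i})$. Altogether,
\[
Z\le\eta\sum_m\gamma_u(F_m)+\gamma_u(F_{m_0})+\gamma_u(F_{m_1}).
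\]
This holds for every $u$, and $\eta$ does not depend on $u$. By \eqref{eq:Wm}, the symmetric code
\[
w=\frac1M\Big[\sum_m(W_m+\eta F_m)+F_{m_0}+F_{m_1}\Big]
\]
has $\kappa(w)\ge1$. Its load is $L+\eta+2/M$, so Theorem~\ref{thm:regular} gives
\[
\rho_K\le\Lambda(K)+\frac8{L^2}+\frac2{L-2m_0}.\qedhere
\]
\end{proof}

By Lemma~\ref{lem:psi}, $\rho_K=\log_2K$ holds exactly when $K$ is a power of two. For those $K$ the balanced tree is optimal among all codes and decoders.

\subsection{The Number of Binary Classifiers}
A symmetric code can have exponentially many columns. Sampling them loses arbitrarily little.

\begin{corollary}[Short codes]\label{cor:short}
For $0<\epsilon\le1$ there is a code with $O(\epsilon^{-2}K^3\log^2K)$ equally weighted columns whose regret ratio is at most $(1+\epsilon)\rho_K$.
\end{corollary}
\begin{proof}
Take an optimal code with $C(w)=1$ and $\tau(w)=\rho_K\ge1$. Its total weight $W$ is at most $K\rho_K=O(K\log K)$. Consider the sets of columns
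\[
\{j:\ e_j(P,f)>t\,\Var_P(f)\},
\]
indexed by $(P,f,t)$. After clearing denominators, membership is one polynomial inequality of bounded degree in these $2K+1$ parameters and the indicator vectors of $A_j$ and $B_j$. Such a family has VC dimension $O(K)$ \cite{GJ}. This remains true after adding the $K$ sets $\{j:y\in S_j\}$.

For a family of VC dimension $V$, an i.i.d.\ sample of size $O(V/\zeta^2)$ estimates all the probabilities within $\zeta$, with positive probability \cite{Tal}. Take such a sample of $n$ columns from the distribution $w_j/W$, with $\zeta=\epsilon/(3W)$. Give each sampled column the weight $W/n$, and call the result $w'$.

We have $0\le e_j(P,f)\le\Var_P(f)$, since $e_j$ is the minimum over $c$ of $P(A_j)(f_{A_j}-c)^2+P(B_j)(f_{B_j}-c)^2$. Integrating over $t\in[0,1]$ therefore gives
\[
\En_{w'}(P,f)\ge\En_w(P,f)-\tfrac\epsilon3\Var_P(f)\ge\big(1-\tfrac\epsilon3\big)\Var_P(f).
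\]
Also $\tau(w')\le\rho_K+\epsilon/3$. By \eqref{eq:var}, $\rho(w')\le\rho_K(1+\epsilon/3)/(1-\epsilon/3)\le(1+\epsilon)\rho_K$.
\end{proof}

\section{A Numerical Example}\label{sec:ex}
\subsection{Five Classes}
\begin{table}[ht]
\centering
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$(a,b)$&$(1,1)$&$(1,2)$&$(1,3)$&$(1,4)$&$(2,2)$&$(2,3)$\\
\hline\hline
$u=1$&$1/4$&$1/3$&$3/8$&$2/5$&$1/2$&$3/5$\\\hline
$u=2$&$1/2$&$1/2$&$3/8$&$1/5$&$1/2$&$3/10$\\\hline
$u=3$&$3/4$&$1/2$&$1/4$&$1/5$&$1/4$&$1/10$\\\hline
$u=4$&$1$&$1/3$&$1/4$&$1/5$&$0$&$0$\\\hline
\end{tabular}
\caption{The coefficients $g_u(a,b)$ for $K=5$}\label{tab:five}
\end{table}
Table~\ref{tab:five} lists the coefficients of \eqref{eq:lp} for $K=5$. The choice
\[
(\lambda_{1,1},\lambda_{2,2},\lambda_{2,3})=\tfrac1{11}(12,4,10)
\]
gives $(\gamma_1,\ldots,\gamma_4)=(1,1,1,12/11)$ with load $26/11$. Conversely, combining the rows with the weights $\frac1{11}(16,2,8,0)$ gives at most one in every column, so no feasible point has a smaller load. Hence
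\[
\rho_5=\frac{26}{11}\approx2.364.
\]
In comparison, OVA has ratio $5$, the best tree has ratio $3$, and by \eqref{eq:huff} the best average of trees has ratio $2.4$. The optimal code above uses the ten one-vs.-one, fifteen two-vs.-two and ten two-vs.-three problems, with individual weights in proportion $9:1:3$.

\subsection{Discussion}
\begin{enumerate}
\item \underline{The meaning of optimality:} The ratio $\rho_K$ is a worst-case quantity for codes whose binary labels are functions of the class. Different codes pose different binary problems, which need not be equally easy to learn. A smaller ratio therefore does not imply a smaller regret on a given dataset.
\item \underline{Computation:} For OVA, decoding requires solving one monotone scalar equation. For a general code it is a convex program in $K$ variables. Trees keep the advantage that one class probability is evaluated along a single path.
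\end{enumerate}

\section{Concluding Remarks}\label{sec:conc}
The OVA bound of \cite{BO} is an instance of a sharp inequality for regular codes, and it can be strengthened by a term computed from the predictions alone. The isolation index decides which codes admit a linear regret bound. Since symmetrizing a code never increases its regret ratio, the same index identifies the best code, and shows that hierarchical classification is optimal when $K$ is a power of two but not in general.

Two questions remain open. For a general irregular code our only exact expression for $C(w)$ is \eqref{eq:var}, and Subsection~\ref{sec:bad} shows that it can be far from $1/\kappa(w)$. We do not know the complexity of computing it. We also do not know how far the number of columns in Corollary~\ref{cor:short} can be reduced.

\end{document}
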